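# Self-organizing maps: cusps, metastability and superpolynomial ordering time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the ordering time of Kohonen's one-dimensional self-organizing feature map grows with the number $N$ of neurons. The learning step $\epsilon$ is constant and the input density is bounded above and below on $[0,1]$. The neighborhood function is a fixed positive, decreasing shape stretched over the chain, with slope comparable to $x^{\beta-1}$ at distance $x$ from the winner. For $\beta<1$ the shape has a cusp, as does the "concave exponential" of Erwin, Obermayer and Schulten. We prove that in this case, starting from independent uniform weights, the ordering time exceeds $N^{c\ln\ln N}$ with probability bounded away from zero. The mean ordering time, both from this random start and from the worst start, is $N^{(\kappa+o(1))\ln\ln N}$ with $\kappa=(1-\beta)/|\ln(1-\epsilon)|$. For $\beta\ge1$ both means are of order $\ln N$, whether or not metastable states exist. We also prove that the concave exponential has a non-ordered stationary state for every width and every $N\ge3$.

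## 1 Introduction

The self-organizing feature map (SOFM) algorithm (Kohonen 1982) adapts the weights of a network of neurons to a stream of random patterns, so that nearby neurons come to represent similar patterns. For a chain with scalar inputs and a constant learning step, the weights become monotonically ordered with probability one. This was proved by Cottrell and Fort (1987) and extended by Erwin et al. (1992b), Bouton and Pagès (1993), Fort and Pagès (1995) and Flanagan (1996). Cottrell et al. (1998) review these results.

These theorems concern a chain of fixed length, and do not determine how the ordering time scales with its size. For narrow neighborhoods the scaling has been studied by simulation and by modelling the motion of kinks (Geszti et al. 1990; Aoki and Aoyagi 2007).

Erwin et al. (1992a) discovered that the shape of the neighborhood function matters as much as its width. In their simulations a broad Gaussian ordered a chain quickly. A nearly indistinguishable "concave exponential" took so long, and so erratically, that they could not plot its average ordering time. They attributed the difference to metastable states, whose existence they established for almost constant neighborhood functions which violate a convexity condition. Such states were studied further by Flanagan and Hasler (1995).

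In this paper we determine the size of this effect when the width of the neighborhood is proportional to the length of the chain. We will show that ordering takes logarithmic time for some shapes and more than polynomial time for others, and we will find the exact leading term of the exponent. At a fixed learning step the two cases are separated by a cusp at the winner, rather than by convexity. To our knowledge no superpolynomial lower bound was known for a positive, strictly decreasing neighborhood function.

Section 2 fixes the model. In Sect. 3 we exhibit a metastable state without perturbation theory. Section 4 states the results on ordering time and describes their mechanism. The longer proofs are in the appendices.

## 2 The one-dimensional SOFM algorithm

Neurons $r=1,\dots,N$ carry weights $w_r\in[0,1]$. Patterns $v$ are drawn independently from a density $P$ on $[0,1]$ which is bounded above and below by positive constants. The *winner* $s=s(v)$ is the neuron whose weight is closest to $v$, and the new weights are

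$$w_r'=w_r+\epsilon\,h(|r-s|)\,(v-w_r).\tag{1}$$

Here $0<\epsilon<1$ is constant, and the *neighborhood function* $h$ is positive and strictly decreasing, with $h(0)=1$.

The initial weights are assumed distinct, and they then remain distinct almost surely. A *configuration* is a set of states with the same order relations among the weights. The two monotone configurations are called *ordered*. They are absorbing.

To compare chains of different lengths we use, in Sect. 4, a fixed *shape* $H:[0,1]\to(0,1]$. It is continuous, has $H(0)=1$, and is continuously differentiable on $(0,1]$. We assume that for some $\beta>0$

$$h(x)=H(x/N),\qquad -H'(x)\asymp x^{\beta-1}\quad(0<x\le1).\tag{2}$$

The symbol $\asymp$ means equality up to positive constant factors. All constants $c,C>0$ may depend on $H$, $P$ and $\epsilon$, but not on $N$.

We call $\beta$ the *exponent* of the shape, and say that the shape has a *cusp* if $\beta<1$. The Gaussian $\exp(-x^2/\sigma^2)$ with $\sigma\propto N$ has $\beta=2$. The concave exponential and its "compressed" versions,

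$$h(x)=1-\lambda+\lambda\exp(-\sqrt x/\sigma),\qquad 0<\lambda\le1,\tag{3}$$

have $\beta=1/2$ when their range $\sigma^2$ is proportional to $N$.

## 3 Metastable states

The average change of $w_r$ in one step is $\epsilon V_r$, where

$$V_r=\int_0^1h(|r-s(v)|)\,(v-w_r)\,P(v)\,dv .$$

A state is *stationary* if all $V_r$ vanish. Following Erwin et al. (1992a), we call a stationary state *metastable* if its configuration is not ordered. Linear stability is not part of this definition. One of the configurations in which their simulations lingered is

$$\mathrm B:\qquad w_2<w_1<w_3<w_4<\dots<w_N .$$

**Theorem 1.** *Let $N\ge3$, and suppose that $h(x+1)>h(1)h(x)$ for $1\le x\le N-2$. Then configuration* B *contains a stationary state. In particular this holds for* (3), *for all $\sigma>0$ and $0<\lambda\le1$.*

The proof is given in Appendix A. It does not use (2). We will see next that the mere existence of such a state does not decide how the ordering time grows with $N$.

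## 4 Rate of convergence

### 4.1 Ordering time

Let $T$ be the number of steps until the map is ordered. A *random start* consists of independent weights, uniform on $[0,1]$. Let $\bar T_N$ be the mean of $T$ for a random start, and let $T_N^{\max}$ be the supremum of the mean of $T$ over all initial states. Put

$$\gamma=-\ln(1-\epsilon),\qquad \Lambda=\frac{1-\beta}{\gamma}\,\ln N\,\ln\ln N .$$

**Theorem 2.** *Assume* (2) *with $0<\beta<1$, and let $N\to\infty$ with $H$, $P$ and $\epsilon$ fixed.*

1. *There is $c>0$ such that, for a random start and all large $N$,*
$$\Pr\{T>N^{c\ln\ln N}\}\ge c .$$
2. *The mean ordering times satisfy*
$$\frac{\ln\bar T_N}{\Lambda}\to1\qquad\text{and}\qquad\frac{\ln T_N^{\max}}{\Lambda}\to1 .$$

The leading term $\Lambda$ depends neither on the input density, nor on the relative width of the neighborhood, nor on the strength of the cusp. The complementary case is much easier.

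**Theorem 3.** *Assume* (2) *with $\beta\ge1$. Then $\bar T_N\asymp T_N^{\max}\asymp\ln N$.*

**Corollary 1.** *Among the shapes satisfying* (2), *those with logarithmic mean ordering time are dense in the uniform norm, and so are those with superpolynomial mean ordering time. Metastable states occur in both classes.*

Indeed, for small $\delta>0$ the shape $(1-\delta)H(x)+\delta e^{-\sqrt x}$ has a cusp, while $H(\delta+(1-\delta)x)/H(\delta)$ has exponent 1. The shapes $e^{-\sqrt x}$ and $e^{\sqrt\delta-\sqrt{x+\delta}}$ have exponents $1/2$ and $1$, and both satisfy the hypothesis of Theorem 1.

### 4.2 Contraction of weights

From now on $N$ is large. Write

$$\alpha(x)=1-\epsilon h(|x|),\qquad g(x)=\alpha(x)-\alpha(0),\qquad\theta=1-\epsilon H(1).$$

Then $1-\epsilon\le\alpha\le\theta<1$. Let $m\asymp\ln N$ be the least even integer with $\theta^m\le N^{-10}$. By (2),

$$\alpha(y)-\alpha(x)\asymp(y-x)\,y^{\beta-1}N^{-\beta}\qquad(0\le x<y\le N).\tag{4}$$

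With $\alpha_r=\alpha(r-s)$, rule (1) reads $w_r'-v=\alpha_r(w_r-v)$. Hence

$$\begin{aligned}w_j'-w_i'&=\alpha_i(w_j-w_i)+(\alpha_j-\alpha_i)(w_j-v)\\&=\alpha_j(w_j-w_i)+(\alpha_i-\alpha_j)(v-w_i).\end{aligned}\tag{5}$$

Each step thus contracts a difference and adds an *increment*.

We say that a pattern *favors* the inequality $w_i<w_j$ if $\alpha_i\le\alpha_j$ and $v\le w_j$, or if $\alpha_j\le\alpha_i$ and $v\ge w_i$. The corresponding increment in (5) is then nonnegative, so a favored inequality which holds continues to hold. After $\ell$ consecutive favoring patterns,

$$w_j-w_i\ \ge\ (\text{last increment})-\theta^{\ell}\,|\text{initial difference}|.\tag{6}$$

The *trough* $a$ and the *peak* $b$ are the neurons with the least and the greatest weight. A pattern is *low* if $v<w_a$, *high* if $v>w_b$, and *inner* otherwise. Its *excess* is its distance from $[w_a,w_b]$.

A low pattern of excess $e$ is won by $a$. It favors $w_i<w_j$ whenever $|i-a|\le|j-a|$, with increment at least $e(\alpha_j-\alpha_i)$. In particular it leaves the trough in place. High patterns behave symmetrically.

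The *margin* of a state is the least distance of a weight from 0 or 1. Put $c_0=(1-\theta)/3$. Any pattern $v\le2/3$ leaves all weights at most $1-c_0$, and any $v\ge1/3$ leaves them at least $c_0$. So a *central* pattern, $v\in[1/3,2/3]$, produces margin $c_0$. We will use two kinds of pattern sequence.

* A *run* of length $\ell$ starts from a constant margin $\mu$. It consists of $\ell$ high patterns, or of $\ell$ low ones, with excess in $(\rho,2\rho)$, where $\rho=\mu/(4\ell)$. The margin stays at least $\mu/2$. The probability of a run is at least $(c/\ell)^\ell$.
* A *swing* of even length $\ell$ starts from $w_b\le1-\mu$, with a constant $\mu\le c_0$. Its patterns lie alternately in $(1-\mu/2,1)$ and $(0,\mu/2)$. They are therefore alternately high and low, with excess at least $\mu/2$. The final margin is at least $(1-\epsilon)\mu$. The probability of a swing is at least $c^\ell$.

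The use of repeated extreme patterns to order a chain comes from the classical proofs (Erwin et al. 1992b; Flanagan 1996). Theorem 3 is a quantitative version of that idea.

*Proof of Theorem 3.* For $\beta\ge1$ the increments of $w_{r+1}-w_r$ are at most $C/N$ in size. With probability tending to one, a random start has one such difference above $1/2$ and another below $-1/2$. Both keep their signs for $c\ln N$ steps, which gives the lower bound.

From any start, $|w_{r+1}-w_r|\le C/N$ at all times after $m$. Now apply a central pattern and a high run whose length $\ell$ is a large constant, so that $\theta^\ell/\rho$ is small. By (4) and (6), the weights then decrease away from $b$ at distances beyond $N/10$. Also, the end farthest from $b$ is lower than every neuron within $N/4$ of $b$.

So the trough is an end at distance more than $N/4$ from $b$. Say it is neuron 1. Then the first $N/8$ weights increase. A low run of the same length preserves this, and by (6) makes all the other differences positive. A bounded number of steps thus orders the map with probability at least $c$, and $T_N^{\max}\le m+C$. ∎

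### 4.3 Effect of a cusp

For the rest of this section and in Appendices B–D, $\beta<1$. Then (4) gives

$$g(x)\asymp(|x|/N)^\beta,\qquad c\,\frac{y-x}{N}\le\alpha(y)-\alpha(x)\le Cg(y-x)\quad(0\le x<y\le N).\tag{7}$$

By (5), from any start,

$$|w_i(t)-w_j(t)|\le Cg(i-j)+\theta^t .\tag{8}$$

Every low pattern prints a copy of the cusp onto the map, centered at the trough. We measure its strength by

$$q=\min_{r\ne a}\frac{w_r-w_a}{g(r-a)} .$$

Suppose $a\le N/4$ and $b\ge3N/4$. Keeping the index $a$ fixed in this definition, we have

$$\begin{aligned}q'&\ge(1-\epsilon)q+e&&\text{for a low pattern of excess }e,\\q'&\ge(1-\epsilon)q-C(a/N)^{1-\beta}&&\text{for a high pattern.}\end{aligned}\tag{9}$$

The first line follows directly from (5). For the second, a high pattern favors $w_a<w_r$ when $r>a$, and its increment is at least $-C(a-r)/N$ when $r<a$.

A trough close to the end of the chain is therefore barely eroded by high patterns, and is restored by every low one. This suggests that it can move only after a long absence of low patterns. But during such an absence the least weight rises, and low patterns become more likely.

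Call $n$ consecutive steps a *drought of length $n$* if none of them has a low pattern of excess greater than $1/n$.

**Lemma 1.** *From any state, the next $n$ steps form a drought with probability at most $C^n/n!$. The same holds with high patterns in place of low ones.*

*Proof.* Let $z_t$ be the least weight. During a drought, (1) gives

$$z_{t+1}\ge z_t+(1-\theta)(v_t-z_t)_+-1/n .$$

Hence the $n$ numbers $v_t-z_t+1/n$ are nonnegative, with sum at most $1+2/(1-\theta)$. Each has conditional density at most $\sup P$ given the past. The bound now follows from the volume of a simplex. ∎

In configuration B, the inversion has size about $N^{-\beta}$, and the opposing increments have size about $1/N$. A drought of length $n\approx(1-\beta)\ln N/\gamma$ is needed to close this gap, and $\ln n!\sim\Lambda$.

Appendix B turns this estimate into the lower bound of part 2 of Theorem 2. Appendix C proves part 1, by showing that a random start readily puts the trough near an end but not at it. Appendix D shows that no initial state is substantially worse than B, which completes part 2.

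## 5 Summary and discussion

For shapes satisfying (2) and a fixed learning step, the growth of the ordering time is decided by the behavior of the neighborhood function next to the winner. Without a cusp the time is logarithmic, even in the presence of metastable states. With a cusp, however weak, a misplaced extreme neuron is continually reinforced by the patterns that it wins. The map then escapes only through a factorially rare fluctuation. This confirms the sensitivity to shape reported by Erwin et al. (1992a), and shows that it grows without bound with the size of the network.

Theorems 2 and 3 are asymptotic, and their unspecified constants may depend strongly on $\epsilon$ and $H$. They do not give numerical predictions for short chains, and they do not cover narrow neighborhoods or higher dimensions. We have also not decided whether the probability in part 1 of Theorem 2 tends to one.

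## Appendix A: existence of the metastable state

Consider the closed simplex

$$0\le w_2\le w_1\le w_3\le\dots\le w_N\le1,$$

with successive gaps $\delta_0,\dots,\delta_N$. Define the cells of the neurons by the midpoints of successive weights in this order. The $V_r$ are then continuous on the simplex. Put

$$f_0=h(1)V_2,\qquad f_1=V_1-h(1)V_2,\qquad f_2=V_3-V_1,$$

$$f_k=V_{k+1}-V_k\quad(3\le k<N),\qquad f_N=-V_N .$$

These functions sum to zero. Clearly $f_0>0$ if $\delta_0=0$, and $f_N>0$ if $\delta_N=0$.

Suppose $\delta_k=0$ with $0<k<N$, and let $z$ be the common value of the two weights. Then

$$f_k=\int_0^1\chi(s(v))\,(v-z)\,P(v)\,dv,$$

where $\chi\le0$ on the cells below $z$ and $\chi>0$ on the cells above. For $k\ge2$ this follows from the monotonicity of $h$. For $k=1$ it follows from

$$\chi(2)=0,\qquad\chi(1)=1-h(1)^2,\qquad\chi(s)=h(s-1)-h(1)h(s-2)\quad(s\ge3).$$

Thus $f_k\ge0$ on the face $\delta_k=0$, with strict inequality if $w_N<1$.

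By Brouwer's theorem, the map $\delta_k\mapsto(\delta_k+f_k^+)/(1+\sum_jf_j^+)$ has a fixed point. There $f_k^+=\delta_k\sum_jf_j^+$. If this sum were positive, all $f_k$ would be nonnegative and some positive, which is impossible. So all $f_k$ vanish, and hence all $V_r$ vanish. The strict inequalities show that the fixed point is interior.

For (3) with $\lambda=1$, the hypothesis amounts to $\sqrt{x+1}<1+\sqrt x$. It carries over to $\lambda<1$ because

$$1-\lambda+\lambda xy\ge(1-\lambda+\lambda x)(1-\lambda+\lambda y)\qquad(x,y\in[0,1]).\qquad∎$$

## Appendix B: lower bound for the mean ordering time

In configuration B, every pattern favors $w_i<w_j$ for all $i<j$ with $j\ge3$. So B can be left only by ordering.

Fix a small $\eta>0$, and put $n=\lfloor(1-\eta)(1-\beta)\ln N/\gamma\rfloor$. Note that $n\le m$.

**Lemma 2.** *Suppose that $m$ consecutive steps each begin in* B, *and the last of them orders the map. Then the last $n$ steps form a drought.*

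*Proof.* Put

$$u=w_1-w_2,\qquad U(x)=w_{2+x}-w_2\quad(x\ge1).$$

For each step let $y=\max(s-2,0)$ and $e=(w_2-v)_+$.

If $y=0$, then (5) gives

$$u'\ge\alpha(0)u+g(1)e,\qquad U'(x)\le\alpha(x+1)U(x)+g(x)e .\tag{10}$$

Here we used that $v-w_2\le u$ when $s=2$. If $y\ge1$, then

$$\begin{aligned}u'&=\alpha(y+1)u-[\alpha(y+1)-\alpha(y)](v-w_2),\\U'(x)&=\alpha(y-x)U(x)+[\alpha(y)-\alpha(y-x)](v-w_2).\end{aligned}\tag{11}$$

Let $X=\lfloor Nm^{-2/\beta}\rfloor$, so that $g(X)\le Cm^{-2}$, and consider $1\le x\le X$. By (7), the factors multiplying $U(x)$ in (10) and (11) are at most $\alpha(y)(1+Cm^{-2})$.

For a distant winner, $y\ge X$, the two brackets in (11) are at most $\omega$ and $\omega x$, where

$$\omega=CX^{\beta-1}N^{-\beta}\le(\ln N)^C/N .$$

For a nearby winner, $1\le y<X$, we have $0<v-w_2\le U(y+1)$. Moreover,

$$[\alpha(y)-\alpha(y-x)]_+\,\phi(y+1)\le Cm^{-2}\phi(x)$$

for each of the three functions $\phi(x)=g(x)$, $x$ and $1$. This is because the bracket is at most $Cg(x)$, at most $Cxg(y)/y$, and at most $g(y)$.

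Number the steps $t=0,\dots,m-1$, and define $A_0=0$ and $A_{t+1}=\alpha(y_t)A_t+e_t$. The preceding estimates give, by induction,

$$U_t(x)\le(1+Cm^{-2})^t\,\big[A_tg(x)+t\omega x+\theta^t\big]\qquad(1\le x\le X).$$

We insert this in the first line of (11). The bracket there is at most $Cg(1)$, and also at most $Cg(y+1)/(y+1)$. For all winners we obtain

$$u_{t+1}\ge\alpha(y_t)u_t+g(1)e_t-Cm^{-2}g(1)A_t-C\omega-\theta^t .$$

Since $A_t\prod_{t\le k<m}\alpha(y_k)\le A_m$, iteration yields

$$u_m\ge(1-C/m)\,g(1)A_m-C\omega-m\theta^{m-1}.$$

Thus $u_m<0$ requires $A_m\le(\ln N)^CN^{\beta-1}$. An excess above $1/n$ in one of the last $n$ steps would give $A_m\ge(1-\epsilon)^n/n$, which is too large. ∎

It remains to enter B from a random start. With probability at least $cN^{-2}$, the initial weights satisfy:

* $w_2\in(1/N,2/N)$ and $1-w_N\in(1/N,2/N)$;
* all other weights lie in $(2/N,1-2/N)$;
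* $w_1>1/2$.

Follow this by a pattern in $(0,1/N)$ and a swing of length $2m$. The whole event has probability at least $N^{-C}$.

After each low pattern $u\ge cg(1)$. For the first one this holds because initially $w_1>1/2$. Each high pattern leaves $u'\ge(1-\epsilon)u-C/N>0$. All inequalities $w_i<w_j$ with $i<j$ and $j\ge3$ are favored throughout, with increments at least $c/N$ at high patterns. So the trough and the peak remain 2 and $N$. By (6), the second half of the swing takes place in B.

The swing ends with a low pattern of constant excess. By Lemmas 1 and 2, the conditional probability of ordering within the next $t$ steps is therefore at most $tC^n/n!$. Consequently

$$\ln\bar T_N\ge\ln n!-C\ln N=(1-\eta+o(1))\Lambda .$$

Since $\eta$ was arbitrary, $\liminf\ln\bar T_N/\Lambda\ge1$.

## Appendix C: trapping of a random start

**Entering the trap.** Let $W^-$ and $W^+$ evolve from the constant maps 0 and 1 under (1), using the patterns and the winners of $w$. Then

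$$(1-\epsilon)^tw_r(0)\le w_r-W_r^-\le w_r(0),\qquad0\le W_r^+-w_r\le1-w_r(0).$$

With probability tending to one, the following three statements hold:

* one of the first $N^{0.6}$ initial weights is below $N^{-0.4}$;
* one of the last $N^{0.6}$ initial weights is above $1-N^{-0.4}$;
* $w_1(0)>N^{-0.1}$.

The first winner is uniformly distributed, independently of the first pattern. So with probability at least $c$ these three statements hold, the first pattern is central, and its winner lies in $[0.6N,0.9N]$.

After this step, (4) gives

$$W_r^--W_1^-=v(\alpha_1-\alpha_r)\asymp\frac{r-1}{N},\qquad|W_N^+-W_r^+|\le C\,\frac{N-r}{N}.$$

The least weight is therefore at most $W_1^-+CN^{-0.4}$. This forces $2\le a\le CN^{0.6}$.

Next apply a low run whose length is a large constant. The increments of $W_N^+-W_r^+$ lie between $c\rho(N-r)/N$ and $C(N-r)/N$. After the run, (6) gives $W_N^+-W_r^+\asymp(N-r)/N$. The same reasoning as for the trough shows that $N-b\le CN^{0.6}$.

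Finally apply a swing of constant length $\ell$, to be chosen below. By (9) and its mirror image, it moves neither the trough nor the peak. The whole event has probability at least $c(\ell)>0$, and we condition on it. With $\xi=N^{-1/3}$ we now have $2\le a\le\xi N$ and $N+1-b\le\xi N$.

**Staying in the trap.** The following estimates hold for each step after the low run which begins with trough $a$ and peak $b$. Their constants do not depend on $\ell$.

An inner pattern lies between the weights of two adjacent neurons. By (8) it satisfies

$$|v-w_s|\le CN^{-\beta}+\theta^t .\tag{12}$$

Let $\Delta=\max_{i<j}(w_i-w_j)_+$ be the largest inversion. If $i<j$ and $\alpha_i\le\alpha_j$, then $s<j$, and (5) gives

$$w_j'-w_i'\ge-\alpha_j\Delta-(\alpha_j-\alpha_i)(v-w_s)_+ .$$

The last term vanishes for a low pattern, and is bounded by (12) for an inner one. For a high pattern it is at most $g(N-b)\le C\xi^\beta$. The case $\alpha_j\le\alpha_i$ is symmetric. Thus $\Delta_{t+1}\le\theta\Delta_t+C\xi^\beta+\theta^t$, and

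$$\Delta_t\le C(t\theta^t+\xi^\beta).\tag{13}$$

Now consider $w_r-w_a$ under a pattern with $v\ge w_a$. If $\alpha_r\le\alpha_a$, the pattern favors $w_a<w_r$. Otherwise the increment is $-(\alpha_r-\alpha_a)(v-w_r)$, where $0<\alpha_r-\alpha_a\le Cg(r-a)$. There are three cases.

* If $r>a$, then $s<(a+r)/2$. The pattern is inner, and $v-w_r\le\Delta+|v-w_s|$.
* If $r<a$ and $s\le\sqrt\xi\,N$, the pattern is inner. By (8) and (12), $v-w_r\le C\xi^{\beta/2}+2\theta^t$.
* If $r<a$ and $s>\sqrt\xi\,N$, then (4) gives $\alpha_r-\alpha_a\le Cg(r-a)\,\xi^{(1-\beta)/2}$.

Together with (9), (12) and (13), this shows that

$$q_{t+1}\ge(1-\epsilon)q_t+(w_a-v_t)_+-C(t\theta^t+N^{-c}).\tag{14}$$

The trough stays at $a$ as long as $q>0$. The mirror image of (14) holds for the peak.

Put $n_t=\lfloor c_1\min(t,\ln N)\rfloor$, with $c_1>0$ so small that

$$\frac{(1-\epsilon)^{n_t}}{n_t}>Cn_t\big(t\theta^{t-n_t}+N^{-c}\big)$$

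for all large $t$ and $N$. Suppose that the trough or the peak first moves at time $t$. By (14), the preceding $n_t$ steps form a drought of low or of high patterns.

If $\ell$ is large, such a drought contains at most one step of the swing. By Lemma 1, the conditional probability of a move by time $t_*=N^{(c_1/2)\ln\ln N}$ is at most

$$2\sum_{\ell<t\le t_*}\frac{C^{n_t-1}}{(n_t-1)!}.$$

This is below $1/2$ for a large constant $\ell$ and all large $N$. While the trough remains at the interior neuron $a$, the map is not ordered. This proves part 1 of Theorem 2.

## Appendix D: upper bound for the mean ordering time

Each end of the chain may hold a trap. Removing both in one short sequence would only give the bound $e^{(2+o(1))\Lambda}$. We will show that they can be removed one after the other.

Fix a small $\eta>0$, and put

$$K=\lfloor N^{1-\eta}\rfloor,\qquad L=\lfloor N^{1-\eta/2}\rfloor .$$

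Let $\ell$ be the least integer with $\theta^\ell\le N^{-2\eta}$. A bounded number of runs of length $\ell$ and swings of length $m$ has probability at least $e^{-C\eta\Lambda}$. Here and below, the constant in an expression $C\eta$ is independent of $\eta$.

Call a state *regular* if $|w_i-w_j|\le C_0g(i-j)$ for all $i,j$. For a suitable $C_0$, regularity holds after $m$ steps and is preserved by every step, by (5), (7) and (8).

For $y,z\le N/4$, let $S(y,z)$ be the set of regular states with the following two properties:

* every inverted pair ($i<j$ and $w_i>w_j$) lies within the first $y$ neurons or within the last $z$ neurons;
* $2a-1\le y$ and $2(N-b)+1\le z$.

The states of $S(1,1)$ are ordered.

Call a pattern *benign* if it is low or high, or if its winner belongs to no inverted pair. In the last case it favors $w_i<w_j$ for all $i<j$. In $S(y,z)$, a low pattern does so whenever $j>y$, and a high pattern whenever $i\le N-z$. Hence benign patterns preserve $S(y,z)$, and move the trough and the peak only toward their ends.

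All other patterns lie in $[w_a,w_{y+1}]\cup[w_{N-z},w_b]$. By regularity they have probability at most $C(g(y)+g(z))$.

**Step 1: confining the disorder to the ends.** From any regular state, apply a central pattern and a high run of length $\ell$. By (6) and (7), afterwards $w_r>w_1$ for $K<r\le b$, and $w_r>w_N$ for $b\le r\le N-K$. The trough is thus among the first or the last $K$ neurons. Reversing the numbering if necessary, we may assume $a\le K$.

A low run of length $\ell$ now makes $w_N>w_r$ for $r\le N-K$, so that $b>N-K$.

Then apply a swing of length $m$. It moves the trough and the peak only outward. It favors $w_i<w_j$, with increment at least $c/N$, whenever $i<j$, $j>2K$ and $i\le N-2K$. We arrive in $S(2K,2K)$, with probability at least $e^{-C\eta\Lambda}$.

**Step 2: clearing one end.** Let $y,z\le L$. We claim that from $S(y,z)$ the map reaches $S(1,z)$, with a constant margin, in $O(\ln N)$ steps and with probability at least $e^{-(1+C\eta)\Lambda}$.

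Choose a constant $\zeta\in(0,1/2)$ such that $1-\epsilon H(\zeta)\le e^{-\gamma/(1+\eta)}$, and put

$$k=\lceil1/\eta\rceil,\qquad R=\left\lceil\frac{(1+2\eta)(1-\beta)\ln N}{k\gamma}\right\rceil,\qquad\rho=\frac{c_0}{4(R+1)} .$$

Begin with a benign central pattern. Then perform $R$ rounds. Each round consists of a high pattern with excess in $(\rho,2\rho)$, followed by $k$ patterns in the current interval $(w_{y+1},w_{\lfloor\zeta N\rfloor})$. Finish with one more such high pattern. All these patterns are benign, and the margin stays at least $c_0/2$.

The high pattern of a round makes the interval at least $c\zeta\rho$ long, and each later step shrinks it by at most the factor $1-\epsilon$. So every prescribed pattern has probability at least $c(\eta)/\ln N$. There are at most $(1+C\eta)(1-\beta)\ln N/\gamma$ patterns, which gives the claimed probability.

For $r<y$, all patterns after the first favor $w_r<w_{r+1}$. The $kR$ inner patterns have winners at most $\zeta N$. By regularity, they reduce any inversion of this pair to at most

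$$CN^{-\beta}e^{-\gamma kR/(1+\eta)}=o(\rho/N).$$

The last high pattern adds at least $c\rho/N$, and so removes the inversion. This proves the claim.

The assumptions are invariant under $r\mapsto N+1-r$, $w\mapsto1-w$, $v\mapsto1-v$. After Steps 1 and 2 we may therefore suppose that the state lies in $S(2K,1)$ and has a constant margin. We restart the clock there.

**Step 3: waiting at the other end.** Let $y_t$ be the least $y$ with $w(t)\in S(y,1)$, and put $\mu_N=N^{-\eta(1-\beta)/4}$. Let $\tau$ be the first time at which one of the following holds:

$$\text{(i)}\ \ y_t>L,\qquad\text{(ii)}\ \ w_a<\mu_N,\qquad\text{(iii)}\ \ a>K .$$

We claim that

$$\Pr\{\tau\le t,\text{ and (i) or (ii) holds at time }\tau\}\le t\,e^{-c(\eta)\ln^2N}.\tag{15}$$

Consider (ii) first. After each step the least weight is at least $(1-\theta)v$, and at least $1-\epsilon$ times its former value. Let $k'=\lfloor\ln(1/\mu_N)/(2\gamma)\rfloor$. Since the initial margin is constant, (ii) requires at least $k'$ steps, and the last $k'$ patterns must all be smaller than $C\sqrt{\mu_N}$. This gives the bound.

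Now consider (i). A benign pattern does not increase $y_t$. Any other pattern has a winner $s\le y_t$, and favors $w_i<w_j$ for $i<j$ and $j>2y_t$. So in all cases $y_{t+1}\le4y_t$.

Call a step *bad* if its pattern is not benign, or lies within $N^{-2}$ of a weight. Before $\tau$, each step is bad with conditional probability at most $p=CN^{-\beta\eta/2}$.

Suppose that $m$ consecutive steps before $\tau$ are not bad. Since $a\le K$, all of them favor $w_i<w_j$ for $i<j$ and $j>2K$. If such a pair is still inverted before the last step, the winner of that step is not equidistant from $i$ and $j$. Its increment is then at least $cN^{-3}>\theta^m$. By (6), $y_t\le2K$ after these $m$ steps.

Therefore, between the last time with $y_t\le2K$ and the occurrence of (i), there are at least $J=\lfloor\log_4(L/(2K))\rfloor$ bad steps. Successive ones are at most $m$ steps apart. The probability of this by time $t$ is at most $t(mp)^{J-1}$, and (15) follows.

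**Step 4: a trough far from the end is easy to remove.** Suppose that only (iii) holds at time $\tau$. Then $K<a\le L$, $b=N$ and $w_a\ge\mu_N$.

Apply a pattern in $(0,\mu_N/2)$, and then a swing of length $m$. Since $(L/N)^{1-\beta}=o(\mu_N)$, (9) shows that the trough does not move. The only winners are $a$ and $N$. By (4) and (5), afterwards

$$|w_r-w_1|\le CN^{\eta}\,\frac{r-1}{N}\qquad\text{for all }r .$$

A high run of length $\ell$ now gives

$$w_r-w_1\ge(c/\ell-CN^{-\eta})\,\frac{r-1}{N}>0\qquad(r>1).$$

Thus $a=1$ and $b=N$, and one more swing of length $m$ orders the map. All this has probability at least $e^{-C\eta\Lambda}$.

**Conclusion.** Let $t_0=e^{(1+C\eta)\Lambda}$, with $C$ sufficiently large. From any state, repeated attempts at Steps 1 and 2 reach the starting point of Step 3 within $t_0$ steps, with probability at least $1/2$.

From there, as long as $\tau$ has not occurred, Step 2 offers a new chance of ordering every $O(\ln N)$ steps. Hence $\Pr\{T>t_0,\ \tau>t_0\}\le1/4$. The right side of (15) tends to zero for $t=t_0$. So with probability at least $1/2$, within $t_0$ further steps the map either orders or reaches the situation of Step 4.

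It follows that $\Pr\{T\le3t_0\}\ge e^{-C\eta\Lambda}$ from every initial state. By the Markov property,

$$T_N^{\max}\le3t_0\,e^{C\eta\Lambda}.$$

Since $\eta$ was arbitrary, $\limsup\ln T_N^{\max}/\Lambda\le1$. Together with Appendix B and $\bar T_N\le T_N^{\max}$, this proves part 2 of Theorem 2. ∎
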